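# Minimax-variance *L*-estimators under small contamination: a criterion and a sharp lower bound

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, L- and R-estimators, ε-contamination, minimax variance, strong unimodality.

*AMS subject classifications:* Primary 62F35, secondary 62F12.

## ABSTRACT

Jaeckel (1971) showed that an L-estimator of location attains Huber's minimax variance under symmetric ε-contamination of a strongly unimodal distribution, and Wiens (1990) gave a partial converse. We determine how far the converse extends when ε is small. Let the target distribution be smooth and symmetric, with finite Fisher information. Suppose that its score $\psi$ has a nonvanishing derivative far out in the tails, and put $\kappa=\psi(\infty)$. If $\psi^2-2\psi'<\kappa^2$ everywhere, an L-estimator attains Huber's bound for every small ε. Otherwise none does, for any small ε. The condition holds for all finite symmetric normal mixtures, among which the best R-estimator can be worse by an arbitrarily large factor. When the condition fails strictly, at a single pair of nondegenerate maxima, and the tails are regular, we find the exact asymptotic excess variance of the best L-estimator. For Student's $t_\nu$ it is of order $\epsilon^{\min(11/5,\,1+2/\nu)}$.

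## 1. INTRODUCTION AND SUMMARY

Suppose that $\theta$ is to be estimated from a sample with distribution function $F(x-\theta)$, where $F$ is known only to belong to

$$\mathcal G_\epsilon=\{(1-\epsilon)G+\epsilon H\mid H\text{ symmetric about }0\},\qquad 0<\epsilon<1.$$

Write $I(F)$ for the Fisher information for location. As in Wiens (1990), we assume throughout that

$$G\text{ has an even density }g>0,\qquad I(G)<\infty,\qquad \psi=-g'/g\in C^2.\tag{1.1}$$

Let $F_0$ minimize $I$ in $\mathcal G_\epsilon$. Denote its density by $f_0$, and put $\psi_0=-f_0'/f_0$ and $I_0=I(F_0)$.

By symmetry we may work with the quantile function $Q(s)=F^{-1}\{(1+s)/2\}$, $0\le s<1$, of the absolute error. A *weight function* is any integrable $m$ on $(0,1)$ with $\int m\ne0$. It may change sign. The corresponding L-estimator gives weight proportional to $m(s)$ to the sample quantiles of orders $(1\pm s)/2$. Its asymptotic variance functional is

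$$V_L(m,F)=\frac{\|Y\|^2}{(\int m)^2},\qquad Y(s)=\int_0^s m\,dQ,\tag{1.2}$$

where $\|\cdot\|$ is the norm of $L^2(0,1)$. The weights that we construct are bounded, piecewise continuous and zero near 1, so that standard results on asymptotic normality apply to them (Serfling 1980, Chapter 8). Our lower bounds hold for (1.2) with arbitrary $m$. We have

$$V_L^*(\epsilon):=\inf_m\sup_{\mathcal G_\epsilon}V_L(m,F)\ \ge\ \frac1{I_0},\tag{1.3}$$

and the right side is the minimax variance of Huber (1964). We ask when an L-estimator attains it, and how much is lost when none does.

Jaeckel (1971) proved that both L- and R-estimators attain the bound if $G$ is strongly unimodal, that is, if $\psi$ is nondecreasing. Failures in other classes were found by Sacks and Ylvisaker (1972, 1982) and by Collins and Wiens (1989). The closest earlier result is Theorem 3.2 of Wiens (1990). It states that the L-estimator efficient at $F_0$ misses the bound in $\mathcal G_\epsilon$ if $F_0$ has positive contaminating density on an interval where $\psi_0$ is not constant. That theorem does not decide whether strong unimodality is necessary, and it does not bound the gap in (1.3). In Wiens's contamination examples without strong unimodality, L- and R-estimation fail together.

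Our answers are in terms of the function

$$W(x)=\psi^2(x)-2\psi'(x),$$

under the tail assumption

$$\psi'(x)\neq0\quad\text{for all sufficiently large }x.\tag{1.4}$$

Then $\kappa=\lim_{x\to\infty}\psi(x)$ exists in $[0,\infty]$.

Theorem 2.1 shows that, for small $\epsilon$, an L-estimator attains the bound if and only if $W<\kappa^2$ everywhere. Thus even unimodality is unnecessary. Theorem 2.2 treats the case in which $W$ has a unique, nondegenerate maximum on $[0,\infty)$, which exceeds $\kappa^2$ and is not at the origin. Under a regular-variation condition on the tails, it gives a lower bound for all L-estimators and weights which asymptotically attain it. The gap in (1.3) is then the sum of a trimming cost and an explicit multiple of $\epsilon^{11/5}$. By comparison, Theorem 2.3 shows that R-estimation attains the bound only if $F_0$ is strongly unimodal.

These theorems are proved in Section 2. In Section 3 we apply them to normal mixtures, logistic mixtures and Student distributions. We also show that for *every* $\epsilon$ there is a bimodal $F_0$ at which L-estimation is minimax. We do not give a general criterion for L-estimation at a fixed $\epsilon$.

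## 2. MAIN RESULTS

### 2.1. The Least Informative Distribution and the Variance Functional

The first lemma is essentially due to Huber (1964) and Collins and Wiens (1985). We prove the version that we need.

LEMMA 2.1. *The minimizer $F_0$ exists and is unique. Among the members of $\mathcal G_\epsilon$ with finite information it is characterized as follows: $\psi_0$ is locally Lipschitz and, for some $\lambda>0$,*

$$\psi_0^2-2\psi_0'\le\lambda^2\ \text{ a.e., with equality on }\ \mathcal O=\{f_0>(1-\epsilon)g\}.\tag{2.1}$$

*Proof.* Put $u=\sqrt f$ and $u_G=\sqrt{(1-\epsilon)g}$. Minimize $I=4\int u'^2$ over even $u\in H^1(\mathbb R)$ with $u\ge u_G$ and $\int u^2\le1$. The problem is strictly convex and minimizing sequences are bounded, so there is a unique solution.

Since $\int u_G^2<1$, there is a Lagrange multiplier $\lambda^2\geq0$, which vanishes unless $\int u^2=1$. The solution is characterized by $4u''\le\lambda^2u$ in the sense of distributions, with equality where $u>u_G$. A positive square-integrable function cannot be concave on $\mathbb R$. Hence $\lambda>0$ and $\int u^2=1$.

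The second derivative of the nonnegative function $u-u_G$ is bounded above on compact sets, so its first derivative exists and vanishes at each of its zeros. Off the zeros, the second derivative is bounded on bounded sets. Thus $u'$ is locally Lipschitz, and $4u''/u=\psi_0^2-2\psi_0'$. Q.E.D.

Compare $\psi_0$ with the solutions of $2\varphi'=\varphi^2-\lambda^2$, noting that solutions which start above $\lambda$ explode. Since $\psi_0(0)=0$, this gives

$$-\lambda<\psi_0\le\lambda\ \text{ on }[0,\infty),\qquad \psi_0(a)=\lambda\ \Rightarrow\ \psi_0\equiv\lambda\text{ on }[a,\infty).\tag{2.2}$$

The same statements hold for $\psi$ whenever $W\le\lambda^2$ everywhere.

By (2.1) and (2.2), there are two possibilities. Either $\psi_0'<0$ on some interval in $\mathcal O$, or there is an $a>0$ such that

$$f_0(x)=\begin{cases}(1-\epsilon)g(x),&|x|\le a,\\ (1-\epsilon)g(a)e^{-\lambda(|x|-a)},&|x|>a,\end{cases}\qquad\lambda=\psi(a).\tag{2.3}$$

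Next put

$$Q_+(s)=G^{-1}\Big(\frac12+\frac{s}{2(1-\epsilon)}\Big),\qquad Q_-(s)=Q_+(s-\epsilon),\qquad q=Q_+'.$$

Every $F\in\mathcal G_\epsilon$ dominates $(1-\epsilon)G$ as a measure. Hence

$$Q(s)=Q_+\{s-\eta(s)\},\qquad \eta(0)=0,\quad 0\le\eta'\le1,\quad\eta\le\epsilon,\tag{2.4}$$

where $\eta(s)$ is the contaminating mass below level $s$. In particular, $Q$ is locally Lipschitz.

The supremum in (1.3) is unchanged if $F$ is required to have finite information. To see this, convolve $H$ with normal distributions whose variances tend to zero. The quantile functions converge, with locally bounded derivatives, so that $Y$ converges pointwise. Now apply Fatou's lemma.

LEMMA 2.2. *If $\sup_{\mathcal G_\epsilon}V_L(m,F)<\infty$, then $m=0$ a.e. on $(1-\epsilon,1)$.*

*Proof.* Place contaminating mass $b\in(0,\epsilon)$ at 0 and the remainder at $\pm M$. Then

$$\|Y\|^2\ge(\epsilon-b)M^2\Big[\frac1M\int_0^M m\{b+(1-\epsilon)(2G(x)-1)\}\,dx\Big]^2.$$

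The bracket must therefore tend to zero for each $b$, as $M\to\infty$. By continuity of translation it also tends in $L^1(0,\epsilon)$ to $m(b+1-\epsilon)$. Q.E.D.

We may thus confine attention to weights which vanish near 1. Let $Q_0,\eta_0,Y_0$ correspond to $F_0$, and define

$$s_x=2F_0(x)-1,\qquad h=1/Q_0',\qquad J_0=\psi_0\circ Q_0=-h',$$

$$m_0=\psi_0'\circ Q_0=hJ_0',\qquad K=m_0h,\qquad\Delta=Q-Q_0,\qquad Z=Y-Y_0.$$

Fubini's theorem gives $\int J_0Y=\int mh\,dQ$, and in particular $\int J_0Y_0=\int m$. Since $\|J_0\|^2=I_0$, the Cauchy–Schwarz inequality yields (1.3). It also shows that $V_L(m,F_0)=1/I_0$ only if $m$ is proportional to $m_0$. For general $F$,

$$I_0-\frac1{V_L(m,F)}\ \le\ I_0-2\int m+\|Y\|^2=\|Y-J_0\|^2+2\int mh\,d\Delta.\tag{2.5}$$

For $m=m_0$ the equality here is (2.4)–(2.5) of Wiens (1990). We shall also use his observation that $K$ is constant over each interval of $\mathcal O$, which follows on differentiating (2.1).

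In integrals over $s$, functions of $x$ are evaluated at $x=Q_0(s)$.

LEMMA 2.3. *Let $f_0=(1-\epsilon)g$ on $[x',x'']\subset[0,R]$, and let $Q(s_R)\le R+1$. Put $\zeta=\eta-\eta_0$. On $[s_{x'},s_{x''}]$ we have $\Delta=-\zeta/h+O(\zeta^2)$, and*

$$2\int_{s_{x'}}^{s_{x''}}K\,d\Delta=\int_{s_{x'}}^{s_{x''}}W\,d\eta-\big[\psi^2\zeta\big]_{s_{x'}}^{s_{x''}}+O(\sup\zeta^2),$$

*the supremum being over that interval. The constants depend only on $R$ and on bounds for $(1-\epsilon)^{-1},g,1/g,\psi,\psi',\psi''$ on $[0,R+1]$.*

*Proof.* The first claim is Taylor's theorem applied to (2.4). On the interval, $\eta_0$ is constant and $2\,dK=-h\,dW$. Hence

$$2\int K\,d\Delta=[2K\Delta]+\int\Delta h\,dW=-[2\psi'\zeta]-\int\zeta\,dW+O(\sup\zeta^2).$$

Integrate by parts again and use $2\psi'+W=\psi^2$. Q.E.D.

### 2.2. When L-Estimation Is Minimax

THEOREM 2.1. *Assume* (1.1) *and* (1.4).

(i) *If $W(x)<\kappa^2$ for all $x$, then for all sufficiently small $\epsilon$ the density $f_0$ has the form* (2.3), *and*

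$$\sup_{\mathcal G_\epsilon}V_L(m_0,F)=1/I_0.$$

(ii) *If $W(x)\ge\kappa^2$ for some $x$, then for all sufficiently small $\epsilon$ every weight function satisfies*

$$\sup_{\mathcal G_\epsilon}V_L(m,F)>1/I_0.$$

*Proof.* (i) Since $W=4(\sqrt g)''/\sqrt g$ is positive somewhere, $\kappa>0$. If $\kappa$ is finite, (2.2) gives $\psi\le\kappa$. In every case, then, (1.4) provides a $b$ such that $\psi>0$ and $\psi'>0$ on $[b,\infty)$. Choose $R>b$ with $\psi^2(R)>\max_{[0,b]}W$. On $[b,R]$ we have $W<\psi^2\le\psi^2(R)$, so that

$$c:=\psi^2(R)-\max_{[0,R]}W>0.$$

The function (2.3) integrates to one when

$$(1-\epsilon)^{-1}=2G(a)-1+2g(a)/\psi(a).\tag{2.6}$$

The right side decreases strictly to 1 on $[b,\infty)$. For small $\epsilon$ there is thus a solution $a>R$, and $a\to\infty$ as $\epsilon\to0$. Since $\psi\ge\psi(a)$ beyond $a$, the resulting distribution lies in $\mathcal G_\epsilon$. Since $W<\psi^2(a)$ on $[0,a]$, it is $F_0$, by Lemma 2.1.

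Take $m=m_0$ and any $F\in\mathcal G_\epsilon$, and put $\eta_R=\eta(s_R)$. On $[0,s_R]$,

$$Z(s)=m_0(s)\Delta(s)-\int_0^s\Delta\,dm_0=O(\eta_R).$$

Hence $Y(s_R)=\psi(R)+O(\eta_R)>0$ for small $\epsilon$.

Beyond $s_R$ we can use Jaeckel's comparison. For small $\epsilon$, $q$ is increasing on $[s_R-\epsilon,s_a]$. On $[s_R,s_a]$ we therefore have

$$0\le Q'=q(s-\eta)(1-\eta')\le q(s)=Q_0'.$$

Also $m_0\ge0$ on this interval, and $m_0=0$ beyond it. It follows that $0<Y(s)\le J_0(s)+Z(s_R)$ for $s\ge s_R$. By Lemma 2.3,

$$\begin{aligned}\|Y\|^2&\le\|J_0+Z(\cdot\wedge s_R)\|^2=I_0+2\int_0^{s_R}K\,d\Delta+O(\eta_R^2)\\&=I_0-\int_0^{s_R}\{\psi^2(R)-W\}\,d\eta+O(\eta_R^2)\ \le\ I_0-c\eta_R+C\eta_R^2.\end{aligned}\tag{2.7}$$

Here $C$ depends on neither $F$ nor $\epsilon$. Since $\eta_R\le\epsilon$ and $\int m_0=I_0$, the claim follows once $\epsilon\le c/C$.

(ii) Here $\kappa<\infty$. We first show that (2.3) is impossible for small $\epsilon$. Suppose that it holds along a sequence $\epsilon\to0$. Then $a\to\infty$. Otherwise the convergence $f_0\to g$ in $L^1$ would make $\psi$ constant on a half-line, contrary to (1.4).

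The inequality $f_0\ge(1-\epsilon)g$ in the tails forces $\lambda\le\kappa$. On the other hand $W\le\lambda^2$ on $[0,a]$, so that $\lambda\ge\kappa$ when $a$ is large. Thus $\psi(a)=\kappa$ for arbitrarily large $a$, again contrary to (1.4).

For small $\epsilon$, then, $\psi_0'<0$ on an interval $[x',x'']\subset\mathcal O\cap(0,\infty)$. We finish as in Wiens (1990). A weight function attaining the bound must vanish near 1 and, after scaling, equal $m_0$. Form $F$ by collecting the contaminating mass of $F_0$ in $\pm[x',x'']$ at the two midpoints. Then $\Delta$ is nonzero and is supported in $[s_{x'},s_{x''}]$, where $K$ is constant and $m_0<0$. The equality in (2.5) gives $\|Y\|^2-I_0=\|Z\|^2>0$. Q.E.D.

### 2.3. The Loss When L-Estimation Is Not Minimax

Put

$$x_t=G^{-1}(1-t/2),\qquad j(t)=\frac{t\,|\psi'(x_t)|}{2g(x_t)}.$$

THEOREM 2.2. *Assume* (1.1), (1.4) *and the following.*

(a) *$W$ attains its supremum over $[0,\infty)$ at a single point $x_*>0$, and $W(x_*)>\kappa^2$. It is twice continuously differentiable near $x_*$, with $W''(x_*)<0$.*

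(b) *$j$ is regularly varying at zero, with index $\rho$.*

*Then $\rho\ge0$ and, as $\epsilon\to0$,*

$$V_L^*(\epsilon)-\frac1{I_0}\ \sim\ \frac1{I(G)^2}\left\{B\epsilon^{11/5}+\frac{\epsilon\,j(\epsilon)^2}{(1+\rho)^2(1+2\rho)}\right\},\tag{2.8}$$

*where*

$$B=\frac{25}{231}\,\frac{\psi'(x_*)^2}{g(x_*)}\left(\frac{45}{2g(x_*)|W''(x_*)|}\right)^{1/5}>0.$$

The second term is the cost of the trimming required by Lemma 2.2. The first arises because $F_0$ spreads its contamination over intervals of length of order $\epsilon^{1/5}$ about $\pm x_*$. An L-estimator must also guard against a pair of point masses placed anywhere in these intervals.

*Proof.* Write $\mu=\psi'(x_*)$ and $\omega=|W''(x_*)|/2$. Apply (2.2) to $\psi$, with $\lambda^2=W(x_*)>\kappa^2$. This gives $\psi^2<W(x_*)$, so that $\mu<0$ and $B>0$.

*Step 1: The tails.* Let $H_G(t)=2g(x_t)$. Then $H_G'(t)=\psi(x_t)$ and $t|H_G''(t)|=j(t)$. Since $\psi$ is eventually monotone with a finite limit, $j(t)/t$ is integrable at zero. Hence $\rho\ge0$ and $j(t)\to0$. For small $t$,

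$$H_G(t)\le Ct,\qquad 0<tH_G'(t)/H_G(t)\le C.\tag{2.9}$$

Indeed, the last ratio tends to 1 if $\kappa>0$, and by Karamata's theorem to $1+\rho$ if $\kappa=0$. (For this theorem and for Potter's bounds below, see Bingham, Goldie and Teugels 1987, Chapter 1.) It follows that $|\psi'(x_t)|=j(t)H_G(t)/t\to0$, so that $W(x)\to\kappa^2$.

*Step 2: The distribution $F_0$.* We seek $f_0=(1-\epsilon)gy^2$, with $y$ even and equal to 1 outside $\pm[\alpha,\beta]$. By (2.1), we need

$$4(y''-\psi y')=(\lambda^2-W)y\ \text{ on }[\alpha,\beta],\qquad y=1,\ y'=0\ \text{ at }\alpha\text{ and }\beta.$$

For small $\ell>0$ substitute

$$x=x_*+\ell(c+z)\quad(|z|\le1),\qquad\lambda^2=W(x_*)-\ell^2\tau,\qquad y=1+\ell^4w(z).$$

The equation becomes

$$4(w''-\ell\psi w')=\big[\ell^{-2}\{W(x_*)-W(x)\}-\tau\big](1+\ell^4w).$$

Solve it with $w(-1)=w'(-1)=0$. The solution and its derivatives in $(c,\tau)$ extend continuously to $\ell=0$, where $4w''=\omega(c+z)^2-\tau$. At $\ell=0$,

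$$4w'(1)=2(\omega c^2+\omega/3-\tau),\qquad4\{w'(1)-w(1)\}=4\omega c/3.$$

These expressions vanish at $(c,\tau)=(0,\omega/3)$, with nonsingular Jacobian. The implicit function theorem gives solutions with $w(1)=w'(1)=0$, depending continuously on $\ell$. As $\ell\to0$,

$$w\to\omega(1-z^2)^2/48\quad\text{in }C^2[-1,1].$$

In particular $w>0$ on $(-1,1)$ for small $\ell$.

The total mass is one when $\epsilon/(1-\epsilon)=2\int_\alpha^\beta(y^2-1)g$. Every small $\epsilon$ arises in this way, and

$$\epsilon\sim\tfrac4{45}\,\omega g(x_*)\ell^5.\tag{2.10}$$

By (a) and Step 1, there is a $c_1>0$ with

$$\lambda^2-W\ge c_1\ell^2\quad\text{on }[0,\infty)\setminus[\alpha,\beta].\tag{2.11}$$

Lemma 2.1 shows that we have found $F_0$. Evidently $I_0\to I(G)$.

Let $S=[s_\alpha,s_\beta]$, an interval of length $O(\ell)$. In $S$, $K$ is constant and $m_0=(\psi_0^2-\lambda^2)/2=\mu+O(\ell)$. The variation of $m_0$ over $S$, including its jumps at the ends, is $O(\ell)$. Define

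$$\Gamma=\int_S(Q_+-Q_0)(Q_0-Q_-)\,ds,\qquad A=\int_{1-\epsilon}^1(J_0-\bar J)^2\,ds,$$

where $\bar J$ is the mean of $J_0$ over $(1-\epsilon,1)$.

As a function of $z$, $\eta_0/\epsilon$ tends to the distribution function $N$ with density $\frac{15}{16}(1-z^2)^2$, and $\int_{-1}^1N(1-N)\,dz=50/231$. Uniformly on $S$, $q\sim1/\{2g(x_*)\}$ and $ds/dz\sim2g(x_*)\ell$. Hence

$$\mu^2\Gamma\sim\frac{25}{231}\frac{\mu^2\epsilon^2\ell}{g(x_*)}\sim B\epsilon^{11/5}.$$

To the right of $S$ we have $h(1-t)=(1-\epsilon)H_G\{t/(1-\epsilon)\}$. By (b),

$$\frac{J_0(1-\epsilon u)-J_0(1-\epsilon)}{j(\epsilon)}\to\pm\int_1^u r^{\rho-1}\,dr.\tag{2.12}$$

By Potter's bounds, the left side is dominated by $Cu^{-1/4}$ on $(0,2]$. Taking variances, with $u$ uniform on $(0,1)$, gives

$$A\sim\frac{\epsilon j(\epsilon)^2}{(1+\rho)^2(1+2\rho)}.$$

It thus suffices to prove that

$$I_0-1/V_L^*(\epsilon)\sim A+\mu^2\Gamma.\tag{2.13}$$

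Terms of order $\epsilon^2\ell^2$ are negligible for this purpose.

*Step 3: The lower bound.* We replace the contamination of $F_0$ by a pair of point masses, at a position drawn at random from that contamination. Let $\xi$ have density

$$p(v)=\epsilon^{-1}\{y^2(Q_+(v))-1\},\qquad s_\alpha\le v\le s_\beta-\epsilon,$$

and distribution function $P$. By Step 2, $p$ and $p'$ vanish at the ends of the support. Moreover $p=O(\ell^{-1})$, $p'=O(\ell^{-2})$, and $p'$ has Lipschitz constant $O(\ell^{-3})$.

Placing all the contamination at $\pm Q_+(\xi)$ gives the quantile function

$$Q_\xi(s)=\begin{cases}Q_+(s),&s\le\xi,\\Q_+(\xi),&\xi\le s\le\xi+\epsilon,\\Q_-(s),&s\ge\xi+\epsilon.\end{cases}$$

It agrees with $Q_0$ outside $S$. Put $\bar Q=EQ_\xi$ and $\bar h=1/\bar Q'$. Then

$$\bar Q'(s)=q(s)-\{(qP)(s)-(qP)(s-\epsilon)\},$$

whereas, with $s=v+\epsilon P(v)$,

$$Q_0'(s)=\frac{q(v)}{1+\epsilon p(v)},\qquad Q_0''(s)=\frac{q'(v)}{\{1+\epsilon p(v)\}^2}-\frac{\epsilon q(v)p'(v)}{\{1+\epsilon p(v)\}^3}.$$

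By (1.1), $q$ has three bounded derivatives near $S$. Expansion shows that both $\bar Q''$ and $Q_0''$ equal $q'-\epsilon(qP)''+O(\epsilon^2\ell^{-3})$ at $s$. In view of (2.10), we obtain on $S$

$$(\bar h-h)'=O(\epsilon\ell^2),\qquad\bar h-h=O(\epsilon\ell^3),\qquad\bar Q-Q_0=O(\epsilon\ell^4).\tag{2.14}$$

Now

$$\operatorname{Var}Q_\xi=(Q_+-\bar Q)(\bar Q-Q_-)-E\{(Q_+-Q_\xi)(Q_\xi-Q_-)\}.$$

The last product is $O(\epsilon^2)$, and it is nonzero with probability $O(\epsilon/\ell)$. Hence

$$\bar\Gamma:=E\|Q_\xi-\bar Q\|^2=\Gamma+O(\epsilon^2\ell^5).$$

Define

$$U_\xi(s)=\int_s^1(Q_\xi-\bar Q),\qquad r(s)=E\{Q_\xi'(s)U_\xi(s)\}.$$

Since $EU_\xi=0$, the function $r$ vanishes outside $S$, and integration by parts gives $\int r=\bar\Gamma$. For the same reason,

$$r(s)=\{q(s)-q(s-\epsilon)\}\int_s^1U_v(s)p(v)\,dv-q(s-\epsilon)\int_0^\epsilon U_{s-u}(s)p(s-u)\,du.$$

Here $U_v(s)=O(\epsilon\ell)$, with Lipschitz constant $O(\epsilon)$ in each of $v$ and $s$. It follows that $r$ is Lipschitz, with

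$$r=O(\epsilon^2),\qquad r'=O(\epsilon^2/\ell).\tag{2.15}$$

Let $\Lambda=\bar h(1-\mu r)$ on $[0,1-\epsilon]$, and extend it linearly to $\Lambda(1)=0$. Put $\Lambda_\xi=\Lambda+\mu U_\xi$. These functions do not depend on $m$, and by construction

$$E\{Q_\xi'(s)\Lambda_\xi(s)\}=1,\qquad 0<s<1-\epsilon.$$

Let $m$ have finite maximal variance, and put $Y_\xi(s)=\int_0^s m\,dQ_\xi$. By Lemma 2.2,

$$\int m=E\int m\Lambda_\xi\,dQ_\xi=-E\int Y_\xi\Lambda_\xi'.$$

The Cauchy–Schwarz inequality now gives

$$1/V_L^*(\epsilon)\le E\|\Lambda_\xi'\|^2=\|\Lambda'\|^2+\mu^2\bar\Gamma.\tag{2.16}$$

To evaluate this, put $\chi=\bar h-h-\mu\bar hr$, which is supported in $S$. Then

$$\|\Lambda'\|^2=I_0-A+2\int_SJ_0'\chi+\|\chi'\|^2,$$

and $\|\chi'\|^2=O(\epsilon^2\ell^5)$ by (2.14) and (2.15). On $S$ we have $J_0'=K/h^2$ with $K$ constant, so that

$$\int_SJ_0'(\bar h-h)=-K\int_S(\bar Q'-Q_0')+O\Big(\int_S(\bar h-h)^2\Big)=O(\epsilon^2\ell^7).$$

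Finally $J_0'\bar h=\mu+O(\ell)$ on $S$, whence $\int J_0'\bar hr=\mu\bar\Gamma+O(\epsilon^2\ell^2)$. Substitution in (2.16) yields

$$1/V_L^*(\epsilon)\le I_0-A-\mu^2\Gamma+O(\epsilon^2\ell^2).\tag{2.17}$$

*Step 4: Weights attaining the lower bound.* Fix $\gamma\in(0,\frac12)$ and write $t=1-s$. Let $J_1=J_0$ for $t\ge(1+2\gamma)\epsilon$ and $J_1=\bar J$ for $t\le(1+\gamma)\epsilon$, with linear interpolation between. By (2.12),

$$\|J_1-J_0\|^2\le(1+C\gamma)A,$$

with $C$ independent of $\gamma$. On the linear piece, $t|J_1'|=O(j(\epsilon)/\gamma)$. Put

$$k(s)=\frac{\mu^2}2\int_{s_\alpha}^s(Q_++Q_--2Q_0)\quad(s\in S),\qquad k(s)=0\quad(s\notin S),$$

and take

$$m=hJ_1'+k/h.$$

The supremum and the variation of $k/h$ are $O(\epsilon\ell)$, and $Y_0=J_1+O(\epsilon\ell^2)$ uniformly.

We bound the right side of (2.5), uniformly in $F$. Let $R>x_*$ be a large constant, to be chosen below. From here on, $O$-constants may depend on $R$ and $\gamma$, but constants $C_\gamma$ do not depend on $R$. Put

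$$e=\eta(s_\alpha)+\epsilon-\eta(s_\beta),\qquad e_R=\epsilon-\eta(s_R).$$

These are the contaminating masses outside $S$ and beyond $s_R$, so that $e_R\le e\le\epsilon$.

First consider $[0,s_R]$. Apply Lemma 2.3 on either side of $S$. Within $S$, the constant $2K$ equals $(\psi^2-\lambda^2)h$ at each endpoint, so that

$$2\int_SK\,d\Delta=\{\psi^2(\alpha)-\lambda^2\}\eta(s_\alpha)+\{\psi^2(\beta)-\lambda^2\}\{\epsilon-\eta(s_\beta)\}+O(e^2).$$

When the three contributions are added, the terms in $\psi^2(\alpha)$ and $\psi^2(\beta)$ cancel. Put $c_0=\{W(x_*)-\kappa^2\}/3$. For large $R$ and small $\epsilon$, (2.11) gives

$$\begin{aligned}2\int_0^{s_R}K\,d\Delta&=-\int_{[0,s_R]\setminus S}(\lambda^2-W)\,d\eta-\{\lambda^2-\psi^2(R)\}e_R+O(e^2)\\&\le-c_1\ell^2e-c_0e_R+O(\epsilon e).\end{aligned}\tag{2.18}$$

We have $\Delta=O(\epsilon)$ on $S$, and $\Delta=O(e)$ on the rest of $[0,s_R]$. The variation of $m$ is $O(\ell)$ on $S$ and $O(1)$ on $[0,s_R]$. From $Z=m\Delta-\int\Delta\,dm$ we get

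$$Y-J_0=\mu\Delta\,1_S+O(e+\epsilon\ell)\quad\text{on }[0,s_R].\tag{2.19}$$

On $S$, the inequality $(Q_+-Q)(Q-Q_-)\ge0$ reads

$$\Delta^2\le(Q_+-Q_0)(Q_0-Q_-)+(Q_++Q_--2Q_0)\Delta.$$

The function $k$ cancels the last term, since

$$2\int_Sk\,d\Delta=-\mu^2\int_S(Q_++Q_--2Q_0)\Delta+O(\epsilon\ell e).$$

Together with (2.18) and (2.19), this gives

$$\int_0^{s_R}(Y-J_0)^2+2\int_0^{s_R}mh\,d\Delta\le\mu^2\Gamma-c_1\ell^2e-c_0e_R+O(\epsilon e+\epsilon^2\ell^2).\tag{2.20}$$

Now consider $(s_R,1)$. By Step 1 and the eventual monotonicity of $\psi$, the quantity

$$\sigma=\sup_{s>s_R}t|J_1'(s)|+\int_{s_R}^1|J_1'|$$

can be made arbitrarily small by taking $R$ large and then $\epsilon$ small. On this interval $Z'=J_1'(hQ'-1)$, which vanishes for $t<(1+\gamma)\epsilon$. For larger $t$,

$$hQ'=(1-\eta')\,\frac{H_G\{t/(1-\epsilon)\}}{H_G\{(t-\epsilon+\eta)/(1-\epsilon)\}}.$$

By (2.9), the ratio lies between 1 and $\{t/(t-e_R)\}^C\le1+C_\gamma e_R/t$. Hence

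$$|Z'|\le C_\gamma|J_1'|\,(e_R/t+\eta').$$

Since $\int_{s_R}^1\eta'\le e_R$ and $h\le Ct$, it follows that

$$\Big|\int_{s_R}^1mh\,d\Delta\Big|\le\int_{s_R}^1h|Z'|\le C_\gamma\sigma e_R,\qquad|Z(s)-Z(s_R)|\le\frac{C_\gamma\sigma e_R}{\max(t,\epsilon)}.$$

The square of the last bound has integral at most $C_\gamma\sigma^2e_R^2/\epsilon\le C_\gamma\sigma^2e_R$. By (2.19), on $(s_R,1)$ we have

$$Y-J_0=(J_1-J_0)+\{Z-Z(s_R)\}+O(e+\epsilon\ell).$$

Thus, for $\sigma\le1$,

$$\int_{s_R}^1(Y-J_0)^2+2\int_{s_R}^1mh\,d\Delta\le(1+\gamma)(1+C\gamma)A+C_\gamma\sigma e_R+O(\epsilon e+\epsilon^2\ell^2).\tag{2.21}$$

Choose $R$ so that $C_\gamma\sigma\le c_0$ for small $\epsilon$, and add (2.20) and (2.21). Because $\epsilon=o(\ell^2)$, the term $-c_1\ell^2e$ absorbs $O(\epsilon e)$. By (2.5), for every $F\in\mathcal G_\epsilon$,

$$I_0-1/V_L(m,F)\le\mu^2\Gamma+(1+\gamma)(1+C\gamma)A+O(\epsilon^2\ell^2).$$

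As $\gamma$ is arbitrary, this and (2.17) prove (2.13). Q.E.D.

### 2.4. Comparison with R-Estimation

Consider nonzero, square-integrable score functions $J$ on $[0,1)$ which are continuous and piecewise continuously differentiable, with $J(0)=0$. For $F$ with finite information put $J_F=(-f'/f)\circ Q$. The R-estimator has asymptotic variance

$$V_R(J,F)=\|J\|^2/D(F)^2,\qquad D(F)=\int JJ_F.$$

Let $V_R^*(\epsilon)$ be the infimum over $J$ of its supremum over such $F\in\mathcal G_\epsilon$.

Let $I^*(F)$ be the squared norm of the projection of $J_F$ on the cone of nonnegative nondecreasing functions. This is the *antitonic information* of Feng, Kao, Xu and Samworth (2024). It is smaller than $I(F)$ unless $F$ is strongly unimodal. The next result combines their projection bound with arguments of Jaeckel and Wiens, and is included for comparison.

THEOREM 2.3. *Under* (1.1), *$V_R^*(\epsilon)\ge1/I^*(F)$ for every $F\in\mathcal G_\epsilon$ with finite information. Moreover, $V_R^*(\epsilon)=1/I_0$ if and only if $F_0$ is strongly unimodal.*

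*Proof.* We first argue as in Theorem 2.2 of Wiens (1990). Let $F$ be obtained by smoothly rearranging at most a fraction $\epsilon$ of the mass of $G$ within $\pm[x',x'']$. Integration by parts shows that $D(F)$ equals a constant plus $4\int_{x'}^{x''}J'(2F-1)f^2\,dx$. Such rearrangements make $\int f^2$ arbitrarily large.

If $J'$ takes both signs, we can therefore give $D(F)$ either sign. Then $D$ vanishes somewhere on a segment issuing from $G$, and the maximal variance is infinite. So we may assume that $J$ is nondecreasing. In that case $0\le D(F)\le\|J\|\sqrt{I^*(F)}$, which proves the first claim. Taking $F=F_0$ proves that strong unimodality is necessary.

Conversely, if $\psi_0$ is nondecreasing, then (2.3) holds and $q$ is nondecreasing on $[0,s_a]$. Hence $Q'\le Q_0'$ there. With $J=J_0$ this gives $D(F)=\int J_0'/Q'\ge\int J_0'h=I_0$. Q.E.D.

REMARK. By lower semicontinuity of the information, $I_0\to I(G)$ as $\epsilon\to0$. If $G$ is not strongly unimodal, it follows that

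$$\liminf_{\epsilon\to0} I_0V_R^*(\epsilon)\ge I(G)/I^*(G)>1.$$

In contrast, $I_0V_L^*(\epsilon)$ equals 1 for small $\epsilon$ under Theorem 2.1(i), and tends to 1 under Theorem 2.2.

## 3. EXAMPLES

EXAMPLE 3.1 (Normal mixtures). Let $G$ be any finite symmetric mixture of normal distributions. As $x\to\infty$, one component dominates the others exponentially fast, so that $\psi'$ tends to the reciprocal of its variance. Thus $\kappa=\infty$, and L-estimation is exactly minimax for all small $\epsilon$.

Take in particular an equal mixture of $n$ unit normals, with consecutive means a distance $d$ apart. As $d\to\infty$, $\psi\{G^{-1}(u)\}$ tends to $\Phi^{-1}(nu-i)$ on $(i/n,(i+1)/n)$, where $\Phi$ is the standard normal d.f. Since $I(G)\le1$, the convergence holds in $L^2$.

The monotone projection of the limit agrees with it on the two outer intervals of length $1/(2n)$, and vanishes between them. Hence $I(G)\to1$ and $I^*(G)\to1/n$. For any $\delta>0$, taking $d$ large and then $\epsilon$ small gives

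$$V_L^*(\epsilon)=\frac1{I_0},\qquad V_R^*(\epsilon)\ge\frac{n-\delta}{I_0}.$$

Scholz (1974) proved that the efficient R-estimator dominates the efficient L-estimator when $F_0$ is strongly unimodal. Wiens (1990) showed that this can fail otherwise. Here the L-estimator is itself minimax, and it beats every R-estimator by an arbitrarily large factor.

EXAMPLE 3.2 (Arbitrary contamination). Fix any $\epsilon\in(0,1)$ and let $G=\frac12N(-d,1)+\frac12N(d,1)$, so that $\psi(x)=x-d\tanh dx$. We show that if $d>1$ is close enough to 1, then $F_0$ is bimodal and L-estimation is minimax.

At $d=1$ we have $\psi'=\tanh^2x$, and (2.6) has a simple root $a>0$. The root varies continuously with $d$. Fix $R\in(0,a)$. For $d\geq1$ near 1:

(a) $\psi>0$ and $\psi'>0$ on $[R,\infty)$;

(b) $g\ge g(R)$ on $[0,R]$;

(c) $\psi^2(R)-\max_{[0,R]}W$ is positive and bounded away from zero.

Thus $F_0$ is given by (2.3), and it is bimodal if $d>1$. By (a) and (b), $Q'\le Q_0'$ on $[s_R,s_a]$ for every $F$. The derivation of (2.7) then gives $V_L(m_0,F)\le1/I_0$ whenever $\eta(s_R)\le\eta_*$, where $\eta_*>0$ does not depend on $d$.

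For the remaining $F$ we use compactness. The functions $\eta$ satisfying the constraints in (2.4) form a compact set under uniform convergence. Integration by parts in (1.2) shows that $I_0V_L(m_0,F)$ is jointly continuous in $(d,\eta)$. At $d=1$ we have $Q'\le Q_0'$ throughout $[0,s_a]$. Hence $0\le Y\le J_0$, and $Y\ne J_0$ if $\eta(s_R)>0$. So $I_0V_L<1$ uniformly on $\{\eta(s_R)\ge\eta_*/2\}$ at $d=1$, and this persists on $\{\eta(s_R)\ge\eta_*\}$ for $d$ near 1.

The full converse of Jaeckel's theorem for L-estimation is therefore false at every contamination level. By Theorem 2.3, R-estimation is not minimax in these neighbourhoods.

EXAMPLE 3.3 (Logistic mixtures). Let $G$ be an equal mixture of standard logistic distributions centred at $\pm d$. Put $b=\cosh d$ and $z=\cosh x$. Then $g\propto(1+bz)/(z+b)^2$ and $\kappa=1$. Condition (1.4) holds, because $\psi'$ is a nonzero rational function of $z$. Differentiation gives $\psi'(0)=(2-b)/(1+b)$ and

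$$\begin{aligned}(z+b)^2(z+b^{-1})^2(1-W)={}&(8b-4b^{-1})z^3+(15-3b^{-2})z^2\\&+(18b^{-1}-6b)z+8b^{-2}-b^2-3.\end{aligned}$$

The right side is increasing for $z\ge1$. At $z=1$ it equals $(5-b)(1+b)(1+b^{-1})^2$. By Theorem 2.1, an L-estimator attains the bound for small $\epsilon$ if and only if

$$\cosh d<5.$$

Unimodality is already lost when $\cosh d>2$.

EXAMPLE 3.4 (Student distributions). For $G=t_\nu$, $\nu>0$, we have $\kappa=0$ and

$$W(x)=\frac{(\nu+1)\{(\nu+3)x^2-2\nu\}}{(\nu+x^2)^2}.$$

This has a unique, nondegenerate maximum on $[0,\infty)$, at $x_*^2=\nu(\nu+7)/(\nu+3)$. Also $j(t)\sim(\nu+1)/(\nu x_t)$, so that $\rho=1/\nu$. Since $I(G)=(\nu+1)/(\nu+3)$, Theorem 2.2 gives

$$V_L^*(\epsilon)-\frac1{I_0}\sim\Big(\frac{\nu+3}{\nu+1}\Big)^2\Big\{B\epsilon^{11/5}+\frac\nu{\nu+2}\,\frac{\epsilon}{x_\epsilon^2}\Big\}.$$

As $x_\epsilon$ is of order $\epsilon^{-1/\nu}$, the first term dominates for $\nu<5/3$ and the second for $\nu>5/3$. Thus the failure of the efficient weights found by Wiens (1990) extends to all weights for small $\epsilon$, with a gap of exact order $\epsilon^{\min(11/5,\,1+2/\nu)}$.

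For the Cauchy distribution, $x_*=\sqrt2$, $g(x_*)=1/(3\pi)$, $\psi'(x_*)=-2/9$ and $W''(x_*)=-64/27$. Hence

$$V_L^*(\epsilon)-\frac1{I_0}\sim\frac{400\pi}{6237}\Big(\frac{3645\pi}{128}\Big)^{1/5}\epsilon^{11/5}\approx0.495\,\epsilon^{11/5}.$$

Here $I^*(G)\approx0.439$ (Feng et al. 2024). So $V_R^*(\epsilon)>2.27$ for every $\epsilon>0$, while $V_L^*(\epsilon)\to2$ as $\epsilon\to0$.
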